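\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{A short proof of the Kingman limit for particle genealogies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Brown, Jenkins, Johansen and Koskela. It says that the genealogy of an interacting particle system with random assignment of offspring converges, after a random time change, to Kingman's coalescent if the third factorial moments of family sizes are negligible compared with the second. The proof consists of the Cauchy--Schwarz inequality, a union bound and optional stopping. It also gives a rate, and one further paragraph gives convergence on path space. We use a weaker form of random assignment than the original proof does, and show that it cannot be reduced to a condition on each generation separately.
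\end{abstract}

\section{Introduction}

In many interacting particle systems (IPSs), each generation is made of copies of particles from the one before. Following the copies back to their originals produces a random tree. In population genetics this tree governs the variation seen in a sample. In sequential Monte Carlo (SMC) it records how much of the simulated past survives resampling, and so affects the accuracy of path estimators \citep{delmoral2004}. For large neutral populations the usual limit of the tree is the $n$-coalescent of \citet{kingman1982}. In exchangeable models this limit arises exactly when three lineages are much less likely than two to share a parent \citep{mohle2000}.

\citet{koskela2020} obtained the same limit for family sizes that are dependent across generations, by measuring time with a random clock built from the family sizes. \citet{brown2021} replaced their four conditions by a single comparison of third and second moments. That theorem is the subject of this paper. Its original proof controls simultaneous mergers by truncation, enumerates merger patterns, and expands products of transition probabilities into multiple alternating series. It takes the upper bound, and the justification for passing to the limit, from the earlier paper. \citet{brown2023} added tightness by estimating a modulus of continuity. The simplest argument we know in this line of work is that of \citet{koskela2024}, for a variant with different hypotheses and a different clock. It treats one holding time by alternating series, identifies the jump, concatenates these pieces, and then controls the modulus of continuity.

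The proof given here needs no truncation, enumeration of mergers, series or holding times, and it quotes no result from these papers. One application of Cauchy--Schwarz bounds the squared pair merger probability. This single bound controls simultaneous mergers, the error from working in discrete time, and the overshoot of the clock. The genealogy, multiplied by a matrix exponential, is then nearly a martingale, and optional stopping gives all its finite-dimensional distributions.

Several ingredients are known. Comparing the one-step transition matrix with $I+cQ$, where $Q$ is the coalescent generator, and adding up the errors is the classical method for neutral models; see \citet{mohle2001}, or \citet[Theorem 2.1]{siri2022} for a recent account. Our martingale is a version of that method suited to a random clock, modelled on a standard martingale for finite Markov chains. That third moments control simultaneous mergers is known in the neutral case \citep{mohle2003}. The summation in Lemma~\ref{lem:sum} is the device of \citet[Lemma 2]{koskela2020}.

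\section{Interacting particle systems}\label{sec:ips}

Write $[N]=\{1,\dots,N\}$. Each generation has $N$ particles. Generations are numbered $0,1,2,\dots$ going into the past. For $r\ge1$, particle $j$ of generation $r-1$ has a parent $a_r^{(j)}\in[N]$ in generation $r$, and
\[
\nu_r^{(i)}=|\{j\in[N]: a_r^{(j)}=i\}|
\]
is the family size of particle $i$ of generation $r$. We write $a_r$ and $\nu_r$ for the corresponding vectors. In SMC, $a_r$ is the output of a resampling step. No independence or exchangeability of the family sizes is assumed.

\medskip
\noindent\textbf{Standing Assumption.} For every $r\geq1$, given $\nu_r$ and $a_1,\dots,a_{r-1}$, the vector $a_r$ is uniform among the vectors with family sizes $\nu_r$.
\medskip

The wording needs a comment. \citet{brown2021} mention only the conditioning on $\nu_r$. Their proof, however, multiplies one-step transition probabilities: it uses that the genealogy is a Markov chain, with the transition matrices $P_N(r)$ defined below, conditionally on \emph{all} the family sizes. This is explicit in \citet[Section 3]{brown2023}. Our proof uses only identity \eqref{eq:step} below, which follows both from that Markov property and from the assumption above. It therefore covers every system to which the original proof applies.

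Conditioning on $\nu_r$ alone is not enough. A counterexample of S.~Rubenthaler, described in \citet[Section 1]{koskela2024}, shows that the transition formula can fail when fitness is inherited. Appendix~\ref{app:example} shows that under this literal reading the theorem itself is false, even for SMC with multinomial resampling. For systems with inherited fitness one should use the modified clock of \citet{koskela2024}.

\section{A limit theorem for particle genealogies}

Fix $n$, and choose $n$ distinct particles from generation $0$, independently of the system. Let $\cP_n$ be the set of partitions of $[n]$, and let $\Delta$ be the partition into singletons. The genealogy $G_r=G_r^{(n,N)}\in\cP_n$ puts two indices in one block when the corresponding particles have the same ancestor in generation $r$. Thus $G_0=\Delta$.

\begin{definition}\label{def:kingman}
For $\xi\in\cP_n$, let $\delta_\xi$ be the row vector indexed by $\cP_n$ with a one in position $\xi$ and zeros elsewhere. For an unordered pair $u$ of blocks of $\xi$, let $\xi_u$ be the result of merging that pair. The \emph{$n$-coalescent} $(\Pi_t)_{t\ge0}$ is the Markov chain started at $\Delta$ whose generator $Q$ has rows
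\[
\delta_\xi Q=\sum_u(\delta_{\xi_u}-\delta_\xi).
\]
\end{definition}

Given $\nu_r$, fill an urn with $\nu_r^{(i)}$ balls of colour $i$ for each $i\in[N]$. Draw one ball for each block of $\xi$, without replacement, and merge blocks whose balls have the same colour. Let $\delta_\xi P_N(r)$ be the law of the resulting partition; this defines a stochastic matrix $P_N(r)$. Put
\[
\cF_r=\sigma(\nu_s:1\le s\le r),\qquad \cH_r=\sigma(\nu_s,G_s:1\le s\le r),\qquad \E_r[\,\cdot\,]=\E[\,\cdot\mid\cF_{r-1}].
\]
The blocks of $G_{r-1}$ belong to distinct particles of generation $r-1$, which are determined by the sample and $a_1,\dots,a_{r-1}$. By the standing assumption their parents are distributed as draws from the urn, so
\begin{equation}\label{eq:step}
\E[\delta_{G_r}\mid\cH_{r-1},\nu_r]=\delta_{G_{r-1}}P_N(r).
\end{equation}

With $(x)_k=x(x-1)\cdots(x-k+1)$, the probabilities that two balls, or three balls, have the same colour are
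\[
c_N(r)=\frac1{(N)_2}\sum_{i=1}^N(\nu_r^{(i)})_2,\qquad
d_N(r)=\frac1{(N)_3}\sum_{i=1}^N(\nu_r^{(i)})_3 .
\]
The clock and its inverse are
\[
S_r=\sum_{s=1}^r c_N(s),\qquad \tau_N(t)=\inf\{r\ge1:S_r\ge t\}.
\]
For $t\geq0$, $\tau_N(t)$ is a stopping time for $(\cF_r)$, and hence for $(\cH_r)$. When it is finite,
\begin{equation}\label{eq:overshoot}
0\le S_{\tau_N(t)}-t\le c_N(\tau_N(t))\le1 .
\end{equation}

The first conclusion below is Theorem 3.2 of \citet{brown2021}, which is Theorem 1 in the arXiv version.

\begin{theorem}\label{thm:main}
For each $N$, consider an IPS that satisfies the standing assumption, or just \eqref{eq:step}. Suppose that, for all large $N$, $\tau_N(t)$ is almost surely finite for every $t$, and that
\begin{equation}\label{eq:cond}
\E_r[d_N(r)]\le b_N\,\E_r[c_N(r)]\qquad\text{almost surely, for all } r\ge1,
\end{equation}
where $b_N$ is deterministic and $b_N\to0$. Then the finite-dimensional distributions of $(G^{(n,N)}_{\tau_N(t)})_{t\ge0}$ converge to those of the $n$-coalescent.

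More precisely, let $\beta_N=|b_N|+1/(N-1)$. For each $T<\infty$ there is a constant $C$, depending only on $n$ and $T$, such that for all large $N$, all $0\le t_1<\dots<t_k\le T$ and all $\eta_1,\dots,\eta_k\in\cP_n$,
\begin{equation}\label{eq:rate}
\Big|\Prob\big[G_{\tau_N(t_j)}=\eta_j\text{ for all }j\le k\big]-\Prob\big[\Pi_{t_j}=\eta_j\text{ for all }j\le k\big]\Big|\le Ck\sqrt{\beta_N}.
\end{equation}
\end{theorem}

\begin{proof}[Proof outline]
For the coalescent, $\delta_{\Pi_t}e^{-tQ}$ is a martingale. We show that $\delta_{G_r}e^{-S_rQ}$ is nearly one. By Lemmata~\ref{lem:cs} and~\ref{lem:onestep}, its drift in generation $r$ is at most a constant times
\[
\varepsilon_N(r):=d_N(r)+\frac{c_N(r)}{N-1}.
\]
Lemma~\ref{lem:sum} shows that the sum of these errors is small. Section~\ref{sec:proof} concludes by optional stopping.
\end{proof}

From now on $T$ is fixed. We take $N\ge\max(n,4)$ large enough that the hypotheses hold and $\beta_N\le1$. The symbol $O(x)$ denotes a number, vector or matrix whose entries are at most $Cx$ in absolute value, for a deterministic $C$ depending only on $n$ and $T$. In the first two proofs we drop $N$ and $r$ from $c_N(r)$, $d_N(r)$, $\varepsilon_N(r)$ and $\nu_r$.

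\begin{lemma}\label{lem:cs}
$c_N(r)^2\le\varepsilon_N(r)$.
\end{lemma}

\begin{proof}
The family sizes sum to $N$, and $x(x-1)^2=(x)_3+(x)_2$. By Cauchy--Schwarz,
\[
\{(N)_2\,c\}^2=\Big\{\sum_i\nu^{(i)}(\nu^{(i)}-1)\Big\}^2
\le N\sum_i\nu^{(i)}(\nu^{(i)}-1)^2=N\{(N)_3\,d+(N)_2\,c\}.
\]
Dividing by $\{(N)_2\}^2$ gives $c^2\le\{(N-2)d+c\}/(N-1)\le\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:onestep}
$P_N(r)=I+c_N(r)Q+O(\varepsilon_N(r))$.
\end{lemma}

\begin{proof}
Fix $\nu$ and $\xi$, and let $\eta$ be the random partition produced by the urn. For a pair $u$ of blocks of $\xi$, let $A_u$ be the event that its two balls have the same colour. Then $\Prob[A_u]=c$. If distinct pairs $u$ and $v$ have a block in common, then $\Prob[A_u\cap A_v]=d\le\varepsilon$. If they are disjoint, then, as the urn contains $(N)_2\,c$ ordered pairs of distinct balls of equal colour,
\[
\Prob[A_u\cap A_v]\le\frac{\{(N)_2\,c\}^2}{(N)_4}=\frac{N(N-1)}{(N-2)(N-3)}\,c^2\le6\varepsilon,
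\]
by Lemma~\ref{lem:cs} and $N\ge4$. By a union bound, the probability that two or more of the $A_u$ occur is $O(\varepsilon)$. The vector
\[
\delta_\eta-\delta_\xi-\sum_u\ind_{A_u}(\delta_{\xi_u}-\delta_\xi)
\]
is $O(1)$, and it is zero when at most one $A_u$ occurs. Its expectation is therefore $O(\varepsilon)$. By Definition~\ref{def:kingman}, that expectation is $\delta_\xi\{P_N(r)-I-cQ\}$.
\end{proof}

\begin{lemma}\label{lem:sum}
$\E\big[\sum_{r=1}^{\tau_N(T)}\varepsilon_N(r)\big]\le(T+1)\beta_N$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:cond} gives $\E_r[\varepsilon_N(r)]\le\beta_N\E_r[c_N(r)]$, and $\{r\le\tau_N(T)\}\in\cF_{r-1}$. All terms are non-negative, so
\[
\sum_{r\ge1}\E\big[\ind_{\{r\le\tau_N(T)\}}\varepsilon_N(r)\big]
\le\beta_N\sum_{r\ge1}\E\big[\ind_{\{r\le\tau_N(T)\}}c_N(r)\big]
=\beta_N\E[S_{\tau_N(T)}].
\]
By \eqref{eq:overshoot}, $S_{\tau_N(T)}\le T+1$.
\end{proof}

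\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Define the row vectors
\[
M_r=\delta_{G_r}e^{-S_rQ},\qquad r\ge0.
\]
The map $x\mapsto e^{-xQ}$ is bounded and Lipschitz on $[0,T+1]$. In particular, $M_r=O(1)$ for $r\le\tau_N(T)$.

Since $(I+cQ)e^{-cQ}=I+O(c^2)$ for $c\in[0,1]$, Lemmata~\ref{lem:cs} and~\ref{lem:onestep} give $P_N(r)e^{-c_N(r)Q}=I+O(\varepsilon_N(r))$. Hence, by \eqref{eq:step}, on the event $\{r\le\tau_N(T)\}$,
\begin{equation}\label{eq:drift}
\E[M_r\mid\cH_{r-1},\nu_r]=\delta_{G_{r-1}}P_N(r)e^{-c_N(r)Q}e^{-S_{r-1}Q}=M_{r-1}+O(\varepsilon_N(r)).
\end{equation}
Let $\rho\le\rho'\le\tau_N(T)$ be $(\cH_r)$-stopping times, and let $B\in\cH_\rho$. The event $B\cap\{\rho<r\le\rho'\}$ lies in $\cH_{r-1}$. So \eqref{eq:drift} and Lemma~\ref{lem:sum} give, uniformly in $m$,
\[
\E\big[\ind_B(M_{\rho'\wedge m}-M_{\rho\wedge m})\big]
=\sum_{r=1}^m\E\big[\ind_{B\cap\{\rho<r\le\rho'\}}(M_r-M_{r-1})\big]=O(\beta_N).
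\]
As $\tau_N(T)$ is almost surely finite, letting $m\to\infty$ by bounded convergence yields
\begin{equation}\label{eq:stop}
\E[\ind_BM_{\rho'}]=\E[\ind_BM_\rho]+O(\beta_N).
\end{equation}

Next we replace the clock reading $S_{\tau_N(t)}$ by $t$. For $t\le T$, \eqref{eq:overshoot} and Lemma~\ref{lem:cs} show that
\[
(S_{\tau_N(t)}-t)^2\le c_N(\tau_N(t))^2\le\sum_{r=1}^{\tau_N(T)}\varepsilon_N(r).
\]
By Lemma~\ref{lem:sum} and Jensen's inequality, $\E|S_{\tau_N(t)}-t|=O(\sqrt{\beta_N})$. Thus, for any event $B$,
\begin{equation}\label{eq:clock}
\E[\ind_BM_{\tau_N(t)}]=\E[\ind_B\delta_{G_{\tau_N(t)}}]\,e^{-tQ}+O(\sqrt{\beta_N}).
\end{equation}

Finally, put $t_0=0$, $\eta_0=\Delta$ and $\rho_0=0$, and let $\rho_j=\tau_N(t_j)$ for $j\ge1$. Let $B_j\in\cH_{\rho_j}$ be the event that $G_{\rho_i}=\eta_i$ for all $0\le i\le j$, so that $\Prob[B_0]=1$. Apply \eqref{eq:stop} to $\rho_{j-1}$, $\rho_j$ and $B_{j-1}$, and use \eqref{eq:clock} on each side. (For $j=1$, on the right use $M_0=\delta_\Delta$ instead.) This gives
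\[
\E[\ind_{B_{j-1}}\delta_{G_{\rho_j}}]\,e^{-t_jQ}=\Prob[B_{j-1}]\,\delta_{\eta_{j-1}}e^{-t_{j-1}Q}+O(\sqrt{\beta_N}).
\]
Multiply on the right by $e^{t_jQ}$ and read off entry $\eta_j$:
\[
\Prob[B_j]=\Prob[B_{j-1}]\,\big(e^{(t_j-t_{j-1})Q}\big)_{\eta_{j-1}\eta_j}+O(\sqrt{\beta_N}).
\]
The matrix entries here are the transition probabilities of the $n$-coalescent, and they lie in $[0,1]$. Iterating over $j=1,\dots,k$ proves \eqref{eq:rate}. Since $\beta_N\to0$ and $T$ was arbitrary, the theorem follows.
\end{proof}

\begin{remark}
Condition \eqref{eq:cond} was used only in Lemma~\ref{lem:sum}. Convergence therefore still holds if it is replaced by the requirement that $\E\big[\sum_{r\le\tau_N(T)}d_N(r)\big]\to0$ for every $T$.
\end{remark}

\section{Applications}

\subsection{Convergence on path space}

The main theorem of \citet{brown2023} follows from Theorem~\ref{thm:main} with no further estimates, because genealogies are monotone. The same principle is familiar for counting processes \citep[Theorem VI.3.37]{jacod2003}.

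\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the right-continuous version of $(G_{\tau_N(t)})_{t\ge0}$ converges weakly to the $n$-coalescent in the Skorokhod $J_1$ topology.
\end{corollary}

\begin{proof}
Let $\gamma>0$. Choose a finite grid of times, starting at $0$ and of mesh at most $\gamma$, such that with probability at least $1-\gamma$ the $n-1$ jumps of $\Pi$ fall in distinct cells of the grid. Since $\cP_n$ is finite, Theorem~\ref{thm:main} allows us, for large $N$, to couple $G_{\tau_N(\cdot)}$ and $\Pi$ so that they agree on the grid with probability at least $1-\gamma$. Suppose both events occur. Then $G_{\tau_N(\cdot)}$ loses at most one block in each cell. As it moves only by merging blocks, it visits the same partitions as $\Pi$, and corresponding jump times differ by at most $\gamma$. So the visited partitions and the jump times converge jointly in distribution. The right-continuous path is a function of these data, and this function is $J_1$-continuous wherever the jump times are positive and distinct, as they almost surely are for $\Pi$. The continuous mapping theorem completes the proof.
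\end{proof}

\subsection{Bounded family sizes}

\begin{corollary}
Suppose that the standing assumption holds, that each $\tau_N(t)$ is almost surely finite, and that no family size exceeds a constant $K\ge2$. Then the genealogy converges to the $n$-coalescent, and the left side of \eqref{eq:rate} is at most a constant times $N^{-1/2}$.
\end{corollary}

\begin{proof}
We have $(\nu_r^{(i)})_3\le(K-2)(\nu_r^{(i)})_2$, so \eqref{eq:cond} holds with $b_N=(K-2)/(N-2)$.
\end{proof}

The neutral Moran model is covered by the case $K=2$.

\appendix
\section{Uniform assignment in each generation separately is not enough}\label{app:example}

This appendix is not used above. It justifies the reading of the standing assumption in Section~\ref{sec:ips}. The mechanism is inherited fitness, the obstruction discussed by \citet{koskela2024}.

\begin{proposition}
There is an SMC algorithm with multinomial resampling such that $a_r$ is uniform given $\nu_r$ for each $r$, each $\tau_N(t)$ is almost surely finite, and \eqref{eq:cond} holds with $b_N=3/N$, but for $t>0$
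\[
\Prob\big[G^{(2,N)}_{\tau_N(t)}=\Delta\big]\longrightarrow e^{-77t/76}\neq e^{-t}.
\]
\end{proposition}

\begin{proof}
Particles have states $X_r^{(i)}\in\{1,2\}$. In even generations the states are drawn independently and uniformly, regardless of the parents, and all weights are equal. In odd generations each particle keeps its parent's state with probability $3/4$ and otherwise takes the other state, and weights are proportional to states. The entries of $a_r$ are drawn independently according to the weights of generation $r$. They are exchangeable, so $a_r$ is uniform given $\nu_r$. The \emph{epochs} $(X_{2\ell},a_{2\ell},X_{2\ell-1},a_{2\ell-1})$, $\ell\ge1$, are independent and identically distributed. In particular, $S_r\to\infty$ almost surely.

Given $\cF_{r-1}$, $X_r$ and $X_{r-1}$, the entries of $a_r$ are independent, and each takes any given value with probability at most $3/N$. Three given particles are therefore siblings with conditional probability at most $3/N$ times that for the first two. Averaging over triples gives \eqref{eq:cond}.

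Let $W=\sum_jX_1^{(j)}$. Then $W/N\in[1,2]$, and $W/N\to3/2$ in probability, also conditionally on two given particles of generation $1$ being siblings. A state in generation $1$ has second moment $5/2$. The product of the states of two siblings has mean $\{(5/4)^2+(7/4)^2\}/2=37/16$. Hence
\[
N\E[c_N(2)]=1,\qquad N\E[c_N(1)]=N^2\E\big[(X_1^{(1)}/W)^2\big]\to\frac{10}9,
\]
and the probability $q_N$ that two distinct lineages merge during an epoch satisfies
\[
Nq_N=N\E[c_N(1)]+N(N-1)\,\E\Big[\frac{X_1^{(1)}X_1^{(2)}}{W^2}\,\Big|\,a_2^{(1)}=a_2^{(2)}\Big]
\to\frac{10}9+\frac{37}{36}=\frac{77}{36}.
\]
The clock increment over an epoch has mean asymptotic to $19/(9N)$. By Lemma~\ref{lem:cs}, which uses no assumption on the system, and \eqref{eq:cond}, its second moment is $O(N^{-2})$. Chebyshev's inequality then gives $\tau_N(t)/(2N)\to9t/19$ in probability. The epoch in which the two sampled lineages merge is geometric with parameter $q_N$. So the probability that they are still distinct at $\tau_N(t)$ tends to $\exp(-\frac{77}{36}\cdot\frac{9t}{19})=e^{-77t/76}$.
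\end{proof}

\end{document}
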